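\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1in,left=1.3in,right=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\va{\mathbf a}
\newcommand\vb{\mathbf b}
\newcommand\vc{\mathbf c}
\newcommand\ve{\mathbf e}
\newcommand\vp{\mathbf p}
\newcommand\vq{\mathbf q}
\newcommand\vr{\mathbf r}
\newcommand\vu{\mathbf u}
\newcommand\vv{\mathbf v}
\newcommand\w{\mathbf w}
\newcommand\x{\mathbf x}
\newcommand\y{\mathbf y}
\newcommand\z{\mathbf z}
\newcommand\0{\mathbf 0}
\newcommand\1{\mathbf 1}
\newcommand\cC{\mathcal C}
\newcommand\cD{\mathcal D}
\newcommand\cF{\mathcal F}
\newcommand\cG{\mathcal G}
\newcommand\cQ{\mathcal Q}
\newcommand\cS{\mathcal S}
\newcommand\cW{\mathcal W}
\newcommand\rH{\mathrm H}
\newcommand\rd{\mathrm d}
\newcommand\id{\mathrm{id}}
\newcommand\trans{^\top}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
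\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prob}[theo]{Problem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{corol}[theo]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{On compositions of Schr\"odinger bridge maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Friedland treated Schr\"odinger's bridge problem by attaching a diffeomorphism of the open probability simplex to each positive matrix and initial probability vector. The first part of this paper determines which maps can be approximated by compositions of these diffeomorphisms. With two states they are Loewner's operator monotone functions. With $n\ge3$ states, a local diffeomorphism can be approximated if and only if it is injective, preserves orientation, and does not increase the measure $\rd x/(x_1\cdots x_n)$. The second part concerns the corresponding maps of positive definite density matrices. Their compositions approximate every smooth map, and this fails if the input dimension of the completely positive operators is bounded.
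\end{abstract}

\section{Introduction}
Let $A$ be an $n\times m$ matrix with positive entries, and let $\va,\vb$ be positive probability vectors. The discrete Schr\"odinger bridge problem asks for a diagonal scaling $B$ of $A$ which is column stochastic and satisfies $B\va=\vb$. It has exactly one solution \cite{Sin67,GP15}.

Friedland \cite{Fri16} gave this fact a geometric form. Write $\Pi_{n,++}$ for the set of positive probability vectors in $\R^n$, $D(\x)$ for the diagonal matrix with diagonal $\x$, and $\vc_1,\ldots,\vc_m$ for the columns of $A$. The stochastic scalings of $A$ are the matrices $D(\x)AD(A\trans\x)^{-1}$ with $\x\in\Pi_{n,++}$. Applying them to $\va\in\Pi_{m,++}$ gives
\begin{equation}\label{defPhi}
\Phi_{A,\va}(\x)=D(\x)AD(A\trans\x)^{-1}\va=\sum_{j=1}^m a_j\frac{D(\x)\vc_j}{\x\trans\vc_j}.
\end{equation}
We call $\Phi_{A,\va}$ a \emph{bridge map}. By \cite[Theorem 2.1]{Fri16}, stated there for $m=n$, it is a diffeomorphism of $\Pi_{n,++}$ onto itself. Bridge maps can therefore be composed, and we ask what they generate.

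\begin{prob}\label{mainprob}
Which self-maps of $\Pi_{n,++}$ are limits of finite compositions of bridge maps?
\end{prob}

The problem has a statistical meaning. Formula \eqref{defPhi} is Jeffrey's rule for updating a prior $\x$ when the $j$-th observation has likelihood vector $\vc_j$ and is reported with weight $a_j$. Aw and Sidajaya \cite{AS26} develop this link with Schr\"odinger bridges. The same formula is one step of the EM algorithm of emission tomography \cite{SV82}. Problem \ref{mainprob} thus asks how a final opinion can depend on the initial one after a sequence of uncertain observations.

The earlier results known to us concern either a single map or particular pairs of maps. The range of one update is studied in \cite{Fri16,AS26}. When $A\1=\1$, one update does not increase the relative entropy of $\va$ with respect to $A\trans\x$, see \cite{Jac21,PP25}, but this quantity changes with $A$ and $\va$. Diaconis and Zabell \cite{DZ82} determined when the updates on two partitions commute. We have not found Problem \ref{mainprob} in the literature.

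We show that the answer changes sharply with $n$. For $n=2$ the limits are the operator monotone functions of Loewner \cite{Low34}, so they are all analytic. For $n\ge3$ the only obstruction that is not topological is the measure
\begin{equation}\label{defvol}
\rd\vol=\frac{\rd x_1\cdots\rd x_{n-1}}{x_1\cdots x_n}.
\end{equation}
Our main result, Theorem \ref{mainthm}, says that a local diffeomorphism is a limit of compositions exactly when it is injective, preserves orientation and does not increase this measure. The approximation holds with all derivatives on compact sets. Square matrices suffice, and so do matrices with two columns. We deduce that one composition can send any $N$ distinct points exactly to any $N$ prescribed distinct points.

Problem \ref{mainprob} has a quantum counterpart. As in \cite{Fri16}, let $\rH_n$ be the space of hermitian matrices, $\rH_{n,0}$ the subspace of trace zero matrices, $\rH_{n,+,1}$ the set of density matrices, and $\rH_{n,++,1}$ the set of positive definite ones. Let $Q:\C^{m\times m}\to\C^{n\times n}$ be completely positive, with dual $Q'$. Call $Q$ \emph{positive} if it sends each density matrix to a positive definite matrix. For such $Q$ and $\alpha\in\rH_{m,++,1}$ put
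\begin{equation}\label{defPhiQ}
\Phi_{Q,\alpha}(X)=X^{\frac12}Q\bigl(Q'(X)^{-\frac12}\alpha\,Q'(X)^{-\frac12}\bigr)X^{\frac12},\qquad X\in\rH_{n,++,1}.
\end{equation}
This is the image of $\alpha$ under the scaled channel in the proof of \cite[Theorem 4.2]{Fri16}. When $Q'$ preserves the trace, it is the Petz update of the prior $X$. Its surjectivity is studied in \cite{AS26}, and its iteration in \cite{MTMS26,SALS26}. We prove that compositions of the maps \eqref{defPhiQ} are dense among all smooth self-maps of $\rH_{n,++,1}$, including those that are not injective or reverse orientation. We also prove that no fixed $m$ is enough for this.

The paper is arranged as follows. In \S\ref{sec:nec} we derive the necessary conditions and settle the case $n=2$. \S\ref{sec:prelim} collects facts on semigroups of smooth maps. In \S\ref{sec:main} we solve Problem \ref{mainprob} for $n\ge3$, and \S\ref{sec:quantum} treats the quantum maps.

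\section{Bridge maps for positive matrices}\label{sec:nec}
Spaces of smooth maps carry the $C^\infty$ topology, that is, uniform convergence of each derivative on compact sets. It is metrizable, and composition is jointly continuous. An \emph{embedding} is an injective local diffeomorphism. Denote by $\cS_{n,m}$ the closure in $C^\infty(\Pi_{n,++},\Pi_{n,++})$ of the set of compositions of bridge maps of $n\times m$ matrices. Repeating a column and splitting its weight does not change \eqref{defPhi}, so $\cS_{n,m}\subseteq\cS_{n,m+1}$.

Put $d=n-1$ and identify $\Pi_{n,++}$ with $\R^d$ through the coordinates
\[z_i=\log(x_i/x_n),\qquad i=1,\ldots,d.\]
Then \eqref{defvol} becomes Lebesgue measure. We write $J_f$ for the Jacobian determinant of $f$ in these coordinates. The bridge maps with $m=1$ are exactly the translations of $\R^d$.

\begin{lemma}\label{jaclem}
Each bridge map $f=\Phi_{A,\va}$ is a diffeomorphism of $\R^d$ with $0<J_f\le1$. If $J_f=1$ at one point, then $f$ is a translation.
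\end{lemma}
\begin{proof}
We follow the computation of the derivative in \cite[\S2]{Fri16}. Let $B=D(\x)AD(A\trans\x)^{-1}$ and $\vb=B\va$. Replace each $x_i$ by $x_ie^{tw_i}$ and differentiate at $t=0$. This gives
\[\dot B=D(\w)B-BD(B\trans\w),\qquad \dot\vb=(D(\vb)-BD(\va)B\trans)\w.\]
In the coordinates $\z$, the derivative of $f$ is therefore the operator induced on $\R^n/\R\1$ by $I-M$, where $M=D(\vb)^{-1}BD(\va)B\trans$. The matrix $M$ has positive entries, satisfies $M\1=\1$, and is similar to a positive semi-definite matrix of the same rank as $A$. By Perron's theorem its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\cdots\ge\lambda_n\ge0$. Thus
\[J_f=\prod_{k=2}^n(1-\lambda_k)\in(0,1].\]
The value $1$ forces $A$ to have rank one, and then $f$ is a translation.

The ratios $b_i/x_i$ lie between two positive constants, so $f(\z)-\z$ is bounded. Hence $f$ is a proper local diffeomorphism of $\R^d$, and consequently a diffeomorphism.
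\end{proof}

\begin{lemma}\label{neclem}
Suppose that a local diffeomorphism $f:\R^d\to\R^d$ is a locally uniform limit of compositions $f_k$ of bridge maps. Then $f$ is an embedding and $0<J_f\le1$.
\end{lemma}
\begin{proof}
Let $U$ be an open ball on whose closure $f$ is injective, and let $K\subset f(U)$ be compact. For large $k$ and all $\y\in K$ the Brouwer degrees satisfy
\[\deg(f_k,U,\y)=\deg(f,U,\y)=\operatorname{sign}J_f.\]
By Lemma \ref{jaclem}, the left side is $1$ if $\y\in f_k(U)$ and $0$ otherwise. So $J_f>0$ and $K\subset f_k(U)$. It follows that $\vol K\le\vol U$, and hence $\vol f(U)\le\vol U$. Shrinking $U$ gives $J_f\le1$. If two points had the same image $\y$ under $f$, then for large $k$ the injective map $f_k$ would take the value $\y$ in each of two disjoint balls around them.
\end{proof}

For two states there are many more constraints. Identify $\Pi_{2,++}$ with $(0,1)$ by $t=x_1$. A real function $f$ on an interval is \emph{operator monotone} if $X\preceq Y$ implies $f(X)\preceq f(Y)$ for hermitian matrices of every size with spectra in the interval. By Loewner's theorem \cite{Low34}, \cite[Chapter V]{Bha97}, a nonnegative operator monotone function on $(0,\infty)$ has the form
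\begin{equation}\label{loewner}
g(s)=c+c's+\int_{(0,\infty)}\frac{s}{s+r}\,\rd\nu(r),
\end{equation}
where $c,c'\ge0$ and $\nu$ is a positive measure.

\begin{theo}\label{twostates}
For $f:(0,1)\to(0,1)$ the following are equivalent.
\begin{enumerate}
\item $f$ is a pointwise limit of compositions of bridge maps.
\item $f$ is operator monotone.
\item $f$ is a $C^\infty$ limit of bridge maps of $2\times m$ matrices, with $m$ unrestricted.
\end{enumerate}
\end{theo}
\begin{proof}
Put $s=t/(1-t)$, and let $r_j$ be the ratio of the second entry of $\vc_j$ to the first. Then
\begin{equation}\label{Phitwo}
\Phi_{A,\va}(t)=\sum_{j=1}^m a_j\frac{s}{s+r_j}.
\end{equation}
Inversion reverses the order of positive definite matrices, so $t\mapsto(1-t)^{-1}-1$ and $s\mapsto1-r(s+r)^{-1}$ are operator monotone. Convex combinations, compositions and pointwise limits preserve this property. Hence \emph{1} implies \emph{2}.

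Assume \emph{2}. Then $g(s)=f(s/(1+s))$ has the form \eqref{loewner}. Letting $s\to\infty$ shows that $c'=0$ and $c+\nu((0,\infty))\le1$. Add to $\nu$ the mass $c$ at $r=0$, and put the remaining mass at $r=\infty$. Now $g$ is an average of the functions $s/(s+r)$ over $r\in[0,\infty]$. These depend continuously on $r$ as elements of $C^\infty((0,\infty))$, so $g$ is a limit of sums \eqref{Phitwo}. This proves \emph{3}, which contains \emph{1}.
\end{proof}

\section{Preliminary results on semigroups of smooth maps}\label{sec:prelim}
In this section $d\ge2$, and $\cS\subseteq C^\infty(\R^d,\R^d)$ is a closed semigroup containing $\id$. Let $\cC=\cC(\cS)$ be the set of smooth vector fields $\xi$ for which there are $f_t\in\cS$, $t>0$, with $(f_t-\id)/t\to\xi$ as $t\searrow0$. No continuity in $t$ is required. In terms of a metric for the $C^\infty$ topology, the condition reads
\begin{equation}\label{defcone}
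\lim_{t\searrow0}\dist\bigl(\xi,t^{-1}(\cS-\id)\bigr)=0.
\end{equation}
Cones of this kind are a standard tool of geometric control \cite{JK81}. A version for groups of Hamiltonian maps appears in \cite{BT22}. We prove the statements that we need.

\begin{lemma}\label{conelem}\leavevmode
\begin{enumerate}
\item $\cC$ is a closed convex cone.
\item If $\psi,\psi^{-1}\in\cS$ and $\xi\in\cC$, then $\psi^*\xi=(\rd\psi)^{-1}(\xi\circ\psi)$ belongs to $\cC$.
\item Let $h_s$, $s\in[0,1]$, be a smooth family of diffeomorphisms of $\R^d$ with $h_0=\id$. If all the velocity fields $\xi_s=(\partial_sh_s)\circ h_s^{-1}$ belong to $\cC$, then $h_1\in\cS$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{1}. Closedness follows from \eqref{defcone}. Positive multiples are obtained by rescaling $t$, and sums from the identity
\[\frac{f_t\circ g_t-\id}{t}=\frac{f_t-\id}{t}\circ g_t+\frac{g_t-\id}{t}.\]

\noindent\emph{2}. Use the maps $\psi^{-1}\circ f_t\circ\psi$ and Taylor's formula for $\psi^{-1}$.

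\noindent\emph{3}. The functions $s\mapsto\dist(\xi_s,N(\cS-\id))$ are equicontinuous and tend to $0$ pointwise as $N\to\infty$, hence uniformly. Choose $f_{N,k}=\id+\eta_{N,k}/N\in\cS$, $0\le k<N$, so that $\eta_{N,k}-\xi_{k/N}\to0$ uniformly in $k$.

Let $K$ be compact, and let $L$ be a Lipschitz constant for all $\xi_s$ on a ball containing the $1$-neighborhood of $\bigcup_sh_s(K)$. Let $\delta_k$ be the maximum over $K$ of $\|f_{N,k-1}\circ\cdots\circ f_{N,0}-h_{k/N}\|$. Then $\delta_0=0$, and as long as $\delta_k\le1$ we have
\[\delta_{k+1}\le(1+L/N)\delta_k+\varepsilon_N/N,\]
where $\varepsilon_N\to0$ does not depend on $k$. For large $N$, induction gives $\delta_k\le e^L\varepsilon_N$ for all $k\le N$. So the compositions converge to $h_1$ locally uniformly.

The operation $Tf(\z,\vv)=(f(\z),\rd f(\z)\vv)$ is linear in $f$ and respects composition, and $Th_s$ has velocity field $T\xi_s$. The same estimate therefore applies to $Tf_{N,k}$, to $T^2f_{N,k}$, and so on. This gives convergence of all derivatives.
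\end{proof}

\begin{lemma}\label{isolem}\leavevmode
\begin{enumerate}
\item Suppose that $\cC$ contains all compactly supported fields of divergence zero. Then it contains all fields of divergence zero. Moreover, if $U$ is an open ball centered at $\0$ and $f:U\to\R^d$ is an embedding with $J_f=1$, then on each compact $K\subset U$ the map $f$ agrees with an element of $\cS$.
\item If $\cC$ contains all fields with $\dv\xi\le0$, then $\cS$ contains all embeddings $f:\R^d\to\R^d$ with $0<J_f\le1$.
\item If $\cC$ contains all fields, then $\cS$ contains all embeddings $f:\R^d\to\R^d$ with $J_f>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{1}. Let $\mu=\rd z_1\wedge\cdots\wedge\rd z_d$. If $\dv\xi=0$ on $\R^d$, then $\iota_\xi\mu=\rd\beta$ for a $(d-2)$-form $\beta$. Cutting off $\beta$ exhibits $\xi$ as a limit of compactly supported fields of divergence zero.

Join the inclusion $U\to\R^d$ to $f$ by a smooth family of embeddings $f_s$ with Jacobian $1$. To do so, pass through affine maps of determinant $1$ to $f(\0)+\rd f(\0)\z$, continue along $f(\0)+(f(\tau\z)-f(\0))/\tau$, $0\le\tau\le1$, and reparametrize. The velocity field $\xi_s$ on $f_s(U)$ has divergence zero. By the Poincar\'e lemma on $U$ we have $f_s^*(\iota_{\xi_s}\mu)=\rd\beta_s$, with $\beta_s$ smooth in $s$.

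Take $\chi\in C_c^\infty(U)$ equal to $1$ near $K$. Define $\tilde\xi_s$ on $f_s(U)$ by $f_s^*(\iota_{\tilde\xi_s}\mu)=\rd(\chi\beta_s)$, and extend it by zero. These fields have compact support and divergence zero, and their flow agrees with $f_s$ on $K$. Apply part \emph{3} of Lemma \ref{conelem}.

\noindent\emph{2}. Fix a ball $U$ centered at $\0$. Choose a smooth function $\rho\ge1$ on $\R^d$ which equals $1/(J_f\circ f^{-1})$ on $f(U)$. Write $\z=(z_1,\z')$ and put
\[k_s(\z)=\Bigl(\int_0^{z_1}\bigl(s+(1-s)\rho(\tau,\z')\bigr)\rd\tau,\ \z'\Bigr),\qquad s\in[0,1].\]
Each $k_s$ is a diffeomorphism of $\R^d$, and $k_1=\id$. The Jacobian $s+(1-s)\rho$ of $k_s$ is nonincreasing in $s$, and so is that of $h_s=k_s\circ k_0^{-1}$. By Liouville's formula the velocity fields of $h_s$ have nonpositive divergence. Hence $k_0^{-1}=h_1\in\cS$.

The embedding $k_0\circ f$ has Jacobian $1$ on $U$. By part \emph{1}, the map $f=k_0^{-1}\circ(k_0\circ f)$ agrees with an element of $\cS$ on any smaller ball. Since $U$ is arbitrary and $\cS$ is closed, $f\in\cS$.

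\noindent\emph{3}. Argue as in \emph{1}, using affine maps of positive determinant and $\tilde\xi_s=(\chi\circ f_s^{-1})\xi_s$.
\end{proof}

\section{Approximation for three or more states}\label{sec:main}
\begin{theo}\label{mainthm}
Let $n\ge3$ and $m\ge2$. Then $\cS_{n,m}$ is the closure of the set of embeddings $f:\Pi_{n,++}\to\Pi_{n,++}$ with $0<J_f\le1$. For a local diffeomorphism $f:\Pi_{n,++}\to\Pi_{n,++}$ the following are equivalent.
\begin{enumerate}
\item $f\in\cS_{n,m}$.
\item $f$ is a locally uniform limit of compositions of bridge maps, with any numbers of columns.
\item $f$ is injective and $0<J_f\le1$.
\end{enumerate}
\end{theo}
\begin{proof}
By Lemmas \ref{jaclem} and \ref{neclem}, we only have to show that $\cS=\cS_{n,2}$ contains every embedding with $0<J_f\le1$. By Lemma \ref{isolem}, it suffices that $\cC=\cC(\cS)$ contain every field of nonpositive divergence. Since $\cS$ contains the translations, $\cC$ is translation invariant and contains the constant fields. Put $\sigma(s)=e^s/(1+e^s)$.

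\medskip\noindent\emph{Step 1}. We claim that
\begin{equation}\label{sigmoid}
-\sigma(z_i)\vu\in\cC\qquad\text{for all }i\le d\text{ and all }\vu\in\R^d\text{ with }u_i\ge0.
\end{equation}
Let $\y=(x_1,\ldots,x_d)\trans$, so that $y_k=e^{z_k}/(1+\sum_le^{z_l})$. For $\|\vu\|<1$ and $0<t<1$, let $f_{\vu,t}$ be the bridge map with columns $\1$ and $(1+u_1,\ldots,1+u_d,1)\trans$ and weights $1-t$ and $t$. It multiplies $x_k$ by $1-t+t(1+u_k)/(1+\vu\trans\y)$, where $u_n=0$. Its derivative at $t=0$, in the coordinates $\z$, is
\begin{equation}\label{defxiu}
\xi_{\vu}=\frac{\vu}{1+\vu\trans\y}\in\cC.
\end{equation}
For every $\vu\in\R^d$ it follows that
\[\lim_{\varepsilon\searrow0}\varepsilon^{-2}(\xi_{\varepsilon\vu}-\varepsilon\vu)=-(\vu\trans\y)\vu\in\cC.\]
Replace $z_k$ by $z_k-c$ for all $k\ne i$, and let $c\to\infty$. The limit is $-u_i\sigma(z_i)\vu$. Dividing by $u_i$ proves \eqref{sigmoid} for $u_i>0$. The case $u_i=0$ follows because $\cC$ is closed.

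\medskip\noindent\emph{Step 2}. We claim that $\cC$ contains all fields of divergence zero. We decompose them into shears, an idea that goes back to Anders\'en and Lempert \cite{And90,AL92}; see also \cite{Tur03,BT22}.

Fix $i\ne k$ in $\{1,\ldots,d\}$. This is where $n\ge3$ is needed. The functions $\varphi\in C^\infty(\R)$ for which both fields $\pm\varphi(z_i)\ve_k$ lie in $\cC$ form a closed linear subspace. It contains the constants. By \eqref{sigmoid} with $\vu=\pm\ve_k$ it contains all translates of $\sigma$, and hence $e^s/(1+\tau e^s)$ for $\tau>0$. Differentiating repeatedly in $\tau$ and letting $\tau\searrow0$ yields $e^{js}$ for all $j\ge1$. Polynomials in $e^s$ are dense in $C^\infty(\R)$, so the subspace is all of $C^\infty(\R)$.

By part \emph{3} of Lemma \ref{conelem}, every shear $\z\mapsto\z+\varphi(z_i)\ve_k$ belongs to $\cS$. The linear shears generate $\mathrm{SL}(d,\R)$, so $\cS$ contains this group. Pulling back the fields $\varphi(z_1)\ve_2$ by rotations, we obtain
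\begin{equation}\label{ridge}
\varphi(\w\trans\z)\vu\in\cC\qquad\text{whenever }\varphi\in C^\infty(\R)\text{ and }\w\trans\vu=0.
\end{equation}
A compactly supported smooth field $\xi$ has a Fourier representation
\[\xi(\z)=\int_{\R^d}\bigl(\cos(\w\trans\z)\vu(\w)+\sin(\w\trans\z)\vv(\w)\bigr)\rd\w,\]
where $\vu-\sqrt{-1}\,\vv$ is its normalized Fourier transform, a Schwartz function. If $\dv\xi=0$, then $\w\trans\vu(\w)=\w\trans\vv(\w)=0$. The integral is a $C^\infty$ limit of finite Riemann sums, so $\xi\in\cC$ by \eqref{ridge}. Part \emph{1} of Lemma \ref{isolem} proves the claim. It also shows that $\cS$ contains every diffeomorphism of $\R^d$ with Jacobian $1$.

\medskip\noindent\emph{Step 3}. Let $\cD$ be the set of $g\in C^\infty(\R^d)$ for which $-\bigl(\int_0^{z_1}g(\tau,\z')\rd\tau\bigr)\ve_1\in\cC$. It is a closed convex cone. By Step 2,
\[\xi\in\cC\iff-\dv\xi\in\cD.\]
It remains to show that $\cD$ contains all nonnegative smooth functions. By \eqref{sigmoid} it contains $\sigma'(z_1)$. If $\psi$ is a diffeomorphism with $J_\psi=1$, then $\psi,\psi^{-1}\in\cS$ and $\dv\psi^*\xi=(\dv\xi)\circ\psi$. So $g\in\cD$ implies $g\circ\psi\in\cD$.

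Let $\chi\in C_c^\infty(\R)$ be nonnegative with integral $1$. For $\delta,\varepsilon>0$ and $c\in\R$ put $r(\z')=\delta+\chi(z_2)\cdots\chi(z_d)$ and
\[\psi(\z)=\Bigl(\frac{z_1-c}{\varepsilon r(\z')},\ \varepsilon\int_0^{z_2}r(\tau,z_3,\ldots,z_d)\rd\tau,\ z_3,\ldots,z_d\Bigr).\]
This is a diffeomorphism of $\R^d$ whose derivative is triangular with determinant $1$. Hence $\sigma'((z_1-c)/(\varepsilon r))\in\cD$. Integrating over $c$ with weight $\chi(c)/\varepsilon$, we find that
\[r(\z')\int_{\R}\sigma'(s)\,\chi\bigl(z_1-\varepsilon s\,r(\z')\bigr)\rd s\in\cD.\]
The function $\sigma'$ has integral $1$ and decays exponentially. So this expression tends to $r(\z')\chi(z_1)$ in $C^\infty$ as $\varepsilon\searrow0$. Letting $\delta\searrow0$ gives $\kappa(\z)=\chi(z_1)\cdots\chi(z_d)\in\cD$.

By translation invariance, $g*\kappa\in\cD$ for every smooth $g\ge0$. As the support of $\chi$ shrinks to $\{0\}$, these convolutions converge to $g$ in $C^\infty$. Thus $g\in\cD$.
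\end{proof}

Solving the bridge problem amounts to evaluating $\Phi_{A,\va}^{-1}$. Allowing these inverses removes the condition on volume. Finite sets of points do not detect that condition even without inverses.

\begin{corol}\label{maincor}
Let $n\ge3$ and $m\ge2$, and consider the bridge maps of $n\times m$ matrices.
\begin{enumerate}
\item They generate a dense subgroup of the group of orientation preserving diffeomorphisms of $\Pi_{n,++}$.
\item Let $(\vp_1,\ldots,\vp_N)$ and $(\vq_1,\ldots,\vq_N)$ be two tuples, each consisting of distinct points of $\Pi_{n,++}$. Then some finite composition $f$ of bridge maps satisfies $f(\vp_j)=\vq_j$ for all $j$.
\end{enumerate}
\end{corol}
\begin{proof}
\emph{1}. Let $\cG$ be the closure of the generated group in $C^\infty(\R^d,\R^d)$. The maps $f_{\vu,t}^{-1}$ show that $-\xi_{\vu}\in\cC(\cG)$. Steps 1 and 3 with the signs reversed show that $\cC(\cG)$ also contains all fields of nonnegative divergence. Every smooth function is a difference of two nonnegative smooth functions, so $\cC(\cG)$ contains all fields. Apply part \emph{3} of Lemma \ref{isolem}.

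\noindent\emph{2}. The vector $\xi_{\vu}$ in \eqref{defxiu} is the gradient of $\log(1+\vu\trans\y)$ with respect to $\y$. Let $\y_j$ be the value of $\y$ at $\vq_j$, and suppose that $\sum_j\w_j\trans\xi_{\vu}(\vq_j)=0$ for all small $\vu$. Expanding in $\vu$ gives $\sum_j\w_j\trans\nabla P(\y_j)=0$ for $P=(\vu\trans\y)^k$, hence for all polynomials $P$. So all $\w_j$ vanish. We can therefore choose $\vu_1,\ldots,\vu_{dN}$ such that the tuples $(\xi_{\vu_k}(\vq_j))_{j=1}^N$ form a basis of $\R^{dN}$.

Consider the tuple of preimages of the $\vq_j$ under $f_{\vu_1,t_1}\circ\cdots\circ f_{\vu_{dN},t_{dN}}$. As a function of $(t_1,\ldots,t_{dN})$ it extends smoothly to a neighborhood of $\0$, and its derivative at $\0$ is invertible. Restricting to small positive $t_k$, we obtain a nonempty open set $O$ of tuples, each of which is sent to $(\vq_j)$ by some composition.

Take $(\vr_j)\in O$. After a rotation, the first coordinates of the $\vp_j$ are distinct, and so are the second coordinates of the $\vr_j$. Shears $\z+\varphi_k(z_1)\ve_k$, $k\ge2$, followed by a shear $\z+\varphi_1(z_2)\ve_1$, then carry $(\vp_j)$ to $(\vr_j)$. The resulting diffeomorphism has Jacobian $1$. By Theorem \ref{mainthm}, some composition of bridge maps sends $(\vp_j)$ into $O$, and a second composition finishes the proof.
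\end{proof}

Some special cases illustrate these results. For $n\ge3$, a permutation of the states is a limit of compositions of bridge maps exactly when it is even. The normalized inversion $\x\mapsto(x_i^{-1})/\sum_jx_j^{-1}$, which is $\z\mapsto-\z$, is such a limit exactly when $n$ is odd. By Lemma \ref{jaclem}, none of these maps except the identity is itself a finite composition.

For $n=2$, the inequality $J_f\le1$ says that bridge maps do not increase Hilbert's projective distance. For $n\ge3$, Corollary \ref{maincor} rules out any analog of this for distances or divergences: a function of $N$ distinct points which no bridge map increases must be constant.

\section{Approximation for completely positive operators}\label{sec:quantum}
Fix $n\ge2$ and write $\Omega=\rH_{n,++,1}$. The map $\Psi(U)=e^U/\tr e^U$ is an orientation preserving diffeomorphism of $\rH_{n,0}$ onto $\Omega$, so \S\ref{sec:prelim} applies with $d=n^2-1$. Vector fields on $\Omega$ are maps $\Omega\to\rH_{n,0}$.

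Let $\cQ_{n,m}\subseteq C^\infty(\Omega,\Omega)$ be the closed semigroup generated by the maps \eqref{defPhiQ} with input dimension $m$. Let $\cF_m$ be the closure of the set of these maps in $C^\infty(\Omega,\rH_n)$. Members of $\cF_m$ take values in $\rH_{n,+,1}$, and those with values in $\Omega$ belong to $\cQ_{n,m}$.

Call a completely positive $Q$ \emph{admissible} if $Q'(I_n)\succ0$. For admissible $Q$ and $\alpha\in\rH_{m,+,1}$, formula \eqref{defPhiQ} still defines a member of $\cF_m$: add $\varepsilon\tr(\cdot)I_n$ to $Q$, perturb $\alpha$, and let $\varepsilon\searrow0$. Passing to $Q'\oplus\tr$ and $\alpha\oplus0$ shows that $\cF_m\subseteq\cF_{m+1}$, and hence $\cQ_{n,m}\subseteq\cQ_{n,m+1}$. The choice $m=1$, $Q'=\tr$ gives the identity.

We first replace one square root in \eqref{defPhiQ} by a triangular factor. Triangular scalings were used for prescribed marginals by Franks \cite{Fra18}. For admissible $Q$, let $Q'(X)=LL^*$ be the Cholesky factorization, with $L=L(X)$ lower triangular with positive diagonal. Put
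\[\Lambda_{Q,C}(X)=X^{\frac12}Q\bigl((L^*)^{-1}CL^{-1}\bigr)X^{\frac12},\qquad C\in\rH_m.\]
This is linear in $C$, and $\tr\Lambda_{Q,C}(X)=\tr C$.

\begin{lemma}\label{chollem}
If $Q$ is admissible and $\alpha\in\rH_{m,+,1}$, then $\Lambda_{Q,\alpha}\in\cF_m$.
\end{lemma}
\begin{proof}
For $t>0$ let $D=\diag(t,t^2,\ldots,t^m)$ and $Q_t(Y)=Q(DYD)$. With $Z=Q'(X)$ and $G=D^{-1}(DZD)^{\frac12}$ we have
\[\Phi_{Q_t,\alpha}(X)=X^{\frac12}Q\bigl((G^*)^{-1}\alpha G^{-1}\bigr)X^{\frac12}.\]
Since $DG$ is positive definite, the matrix $G=[g_{ij}]$ satisfies
\begin{equation}\label{Geq}
GG^*=Z,\qquad g_{ii}>0,\qquad g_{ij}=t^{j-i}\,\overline{g_{ji}}\quad(i<j).
\end{equation}
Let $(t,Z)\to(0,Z_0)$ with $Z_0\succ0$. By \eqref{Geq}, $G$ stays bounded and its only limit point is the Cholesky factor $L_0$ of $Z_0$.

Use the last equations in \eqref{Geq} to regard $GG^*=Z$ as a real polynomial system for the lower triangular part of $G$. At $t=0$ its linearization is $E\mapsto EL_0^*+L_0E^*$, on lower triangular $E$ with real diagonal. This map is invertible, because an element of its kernel makes $L_0^{-1}E$ both skew hermitian and triangular with real diagonal. By the implicit function theorem, $G$ extends smoothly in $(t,Z)$ to $t=0$. Hence $\Phi_{Q_t,\alpha}\to\Lambda_{Q,\alpha}$ in $C^\infty$.
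\end{proof}

Let $\cW$ be the set of maps $\Lambda_{Q,C_0}$, where $m=2$, $C_0=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, the operator $Q$ is positive, and the $(1,1)$ entry of $Q'(X)$ is $\tr X$.

\begin{lemma}\label{spanlem}
The linear span of $\cW$ is dense in $C^\infty(\Omega,\rH_{n,0})$.
\end{lemma}
\begin{proof}
Attach to $F:\Omega\to\rH_{n,0}$ the $1$-form $\omega_F=\tr(X^{-\frac12}F(X)X^{-\frac12}\rd X)$ on $\Omega$. If $\omega_F$ vanishes at $X$, then $F(X)$ is a multiple of $X$ with trace zero, so $F(X)=0$. Thus $F\mapsto\omega_F$ is a topological isomorphism onto the space of smooth $1$-forms. For $F=\Lambda_{Q,C_0}$ we have
\[\omega_F=\tr\bigl(C_0L^{-1}Q'(\rd X)(L^*)^{-1}\bigr)=\tr\bigl(C_0(L^{-1}\rd L+(L^{-1}\rd L)^*)\bigr).\]

Let $p,q$ be real linear functionals on $\rH_n$, extended complex linearly. Define $Q$ by
\[Q'(X)=\begin{bmatrix}\tr X&s\,q(X)\\ s\,q(X)&\tr X+t\,p(X)\end{bmatrix}.\]
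Its Choi matrix is hermitian for real $s,t$ and is the identity at $s=t=0$. So $Q$ is completely positive and positive for small $s,t$. On $\Omega$, with $r=(1+tp-s^2q^2)^{\frac12}$,
\[L=\begin{bmatrix}1&0\\ sq&r\end{bmatrix},\qquad L^{-1}\rd L=\frac1r\begin{bmatrix}0&0\\ s\,\rd q&\rd r\end{bmatrix},\qquad \omega_F=\frac{2s\,\rd q}{r}.\]
Divide by $2s$ and let $s\to0$. The closed span of the forms $\omega_F$, $F\in\cW$, therefore contains $(1+tp)^{-\frac12}\rd q$ for small $t$. Differentiating at $t=0$ gives $p^j\rd q$ for all $j\ge0$. These span the polynomial $1$-forms, which are dense.
\end{proof}

\begin{theo}\label{quantumthm}
Let $n\ge2$.
\begin{enumerate}
\item For each $m\ge2$, the semigroup $\cQ_{n,m}$ contains all orientation preserving embeddings $\Omega\to\Omega$.
\item The union $\bigcup_m\cQ_{n,m}$ is dense in $C^\infty(\Omega,\Omega)$.
\item For each $m$ there is a smooth map $\Omega\to\Omega$ which is not in the closure of $\cQ_{n,m}$, even for $C^1$ convergence on compact sets.
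\end{enumerate}
\end{theo}
\begin{proof}
\emph{1}. Let $\Lambda_{Q,C_0}\in\cW$ and
\[\alpha_t=\frac1{1+t^2}\begin{bmatrix}1&t\\ t&t^2\end{bmatrix},\qquad t\in\R.\]
As $Q$ is positive, $\Lambda_{Q,\alpha_t}$ has values in $\Omega$. It lies in $\cQ_{n,2}$ by Lemma \ref{chollem}. The condition on the $(1,1)$ entry of $Q'$ gives $Q(\alpha_0)=I_n$, and $(L^*)^{-1}\alpha_0L^{-1}=\alpha_0$ on $\Omega$. Hence
\[\Lambda_{Q,\alpha_t}(X)=X+t\Lambda_{Q,C_0}(X)+O(t^2).\]
Both signs of $t$ are allowed, so $\pm\cW\subseteq\cC(\cQ_{n,2})$. By Lemma \ref{spanlem} this cone contains all vector fields. Apply part \emph{3} of Lemma \ref{isolem}.

\medskip\noindent\emph{2}. Let $F$ be in the span of $\cW$. Taking direct sums of the operators $Q'$ and of multiples of $C_0$, we can write $F=\Lambda_{Q,C}$ with $Q$ admissible and $\tr C=0$. Stack the $k$ Kraus operators of $Q$ into a matrix $V$, so that $Q'(X)=V^*(I_k\otimes X)V$. The columns of $V$ are independent, since $V^*V=Q'(I_n)\succ0$. Append columns to obtain an invertible matrix $\hat V$ of order $kn$. Let $\hat Q(Y)$ be the sum of the $k$ diagonal $n\times n$ blocks of $\hat VY\hat V^*$. Then
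\[\hat Q'(X)=\hat V^*(I_k\otimes X)\hat V,\qquad \hat Q(Y\oplus0)=Q(Y).\]
The leading block of $\hat Q'(X)$ is $Q'(X)$, so the leading block of its Cholesky factor is $L$. Also $\hat V\hat Q'(X)^{-1}\hat V^*=I_k\otimes X^{-1}$. These two facts give
\[\Lambda_{\hat Q,C\oplus0}=F,\qquad \Lambda_{\hat Q,I_{kn}}(X)=kI_n.\]

Choose $\varepsilon>0$ so that $\frac1{kn}I_{kn}+\tau(C\oplus0)$ is a density matrix for $0\le\tau\le2\varepsilon$. By Lemma \ref{chollem}, $\frac1nI_n+\tau F\in\cF_{kn}$ for these $\tau$. The case $\tau=2\varepsilon$ shows that $\frac1nI_n+\varepsilon F\succeq\frac1{2n}I_n$. Therefore $\frac1nI_n+\varepsilon F\in\cQ_{n,kn}$.

By part \emph{1}, the embedding $X\mapsto\Psi(\varepsilon^{-1}(X-\frac1nI_n))$ also lies in $\cQ_{n,kn}$. Composing the two maps gives $\Psi\circ F\in\cQ_{n,kn}$. By Lemma \ref{spanlem}, the maps $\Psi\circ F$ are dense in $C^\infty(\Omega,\Omega)$.

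\medskip\noindent\emph{3}. For fixed $n$ and $m$, the relation $\Phi_{Q,\alpha}(X)=Y$ is semialgebraic in $(Q,\alpha,Y,X)$. The members of a semialgebraic family have a bounded number of connected components \cite[Chapter 2]{BCR98}. So there is a prime $p$ such that each fiber of each map $\Phi_{Q,\alpha}$ has fewer than $p$ isolated points.

Identify $\Omega$ with $\C\times\R^{d-2}$ and let $f(\zeta,\y)=(\zeta^p,\y)$. Suppose that a composition $g=g_l\circ\cdots\circ g_1$ of maps \eqref{defPhiQ} is sufficiently $C^1$ close to $f$ on a compact neighborhood of the circle $|\zeta|=1$, $\y=\0$. Since $f$ is a local diffeomorphism there, the inverse function theorem gives a continuous loop $\gamma_0(\zeta)$, close to $(\zeta,\0)$, along which $\rd g$ is invertible and
\[g(\gamma_0(\zeta))=(\zeta^p,\0),\qquad|\zeta|=1.\]
Put $\gamma_j=g_j\circ\gamma_{j-1}$. By the chain rule, $\rd g_j$ is invertible along $\gamma_{j-1}$.

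For a $p$-th root of unity $\theta$, consider the set of $\zeta$ with $\gamma_j(\theta\zeta)=\gamma_j(\zeta)$. It is closed. It is also open, because $g_l\circ\cdots\circ g_{j+1}$ is locally injective along $\gamma_j$ and always takes the same value at $\gamma_j(\theta\zeta)$ and $\gamma_j(\zeta)$. So it is empty or the whole circle. The roots $\theta$ for which it is the whole circle form a group $\Gamma_j$.

The group $\Gamma_0$ is trivial, while $\Gamma_l$ has order $p$. As $p$ is prime, there is a $j$ such that $\Gamma_{j-1}$ is trivial and $\Gamma_j$ has order $p$. The $p$ points $\gamma_{j-1}(\theta)$ are then distinct isolated points of one fiber of $g_j$. This contradicts the choice of $p$.
\end{proof}

Part \emph{2} remains true if only Petz updates are used. For small $c>0$, the operator $X\mapsto cQ'(X)\oplus\tr((I_n-cQ(I_m))X)$ is a quantum channel. Taken in place of $Q'$, with $\alpha\oplus0$ in place of $\alpha$, it defines the same map \eqref{defPhiQ}. An arbitrarily small amount of depolarizing noise restores positivity.

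Rescaling the columns of $A$ does not change \eqref{defPhi}, whereas rescaling the input of $Q$ can change \eqref{defPhiQ}, and Lemma \ref{chollem} uses this freedom. We do not know whether part \emph{2} of Theorem \ref{quantumthm} holds when $Q$ itself is required to preserve the trace. We also leave open the description of $\cS_{2,m}$ and $\cQ_{n,m}$ for fixed $m\ge2$.

\end{document}
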